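# The Minimax Cost of Predicting Low Rank Vector Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noise-free samples are needed to identify the one-step predictor of a stationary Gaussian process of rank $m$ and order at most $n$, where $n\ge\max(m,2)$. The deterministic relation between the components is recovered exactly, almost surely, from $(m+2)n+m$ samples. The predictor is much more expensive. When the sample size $N$ exceeds a constant times $mn^2$, its minimax Kullback–Leibler risk is of order $mn^2/N$, up to a factor $\log N$, whereas counting parameters suggests $mn/N$. The bounds do not depend on the dimension, the stability margin or the conditioning of the process. For zero-free models of rank one, the risk is asymptotically $n^2/(8N)$ when $n/N\to0$ and $(\log N)/n\to0$. We also give a least squares predictor with an oracle inequality for every stationary Gaussian process that has a spectral density, rational or not.

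## 1 Introduction

Time series of dimension $d$ whose spectral density has rank $m<d$ occur in dynamic factor analysis and in dynamic networks. In this paper $y$ is a real, zero-mean, stationary Gaussian process with a spectral density, and $y(1),\dots,y(N)$ are observed without measurement error. If the density is rational, $y$ has a minimal innovation representation

$$x(t+1)=Ax(t)+Be(t),\qquad y(t)=Cx(t)+De(t).\tag{1}$$

Here $e$ is the normalized $m$-dimensional innovation, $D$ has rank $m$, and the eigenvalues of $A$ lie in the open unit disc. The zeros of the spectral factor $W(z)=D+C(zI-A)^{-1}B$ lie in the closed unit disc.

Cao, Picci and Lindquist [1] split the identification of such a process in two steps. After partitioning $y$, they fit a deterministic, possibly unstable, relation $y_2=H(z)y_1$ by least squares. A stochastic model of dimension $m$ is then estimated by standard methods; see also [2], [3]. Their analysis concerns consistency. We ask how many samples each step requires, whatever method is used.

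Let $\mathcal P$ be the class of processes (1) with $\dim x\le n$. Let $\mathcal P_0\subset\mathcal P$ consist of the *zero-free* ones, for which

$$\begin{bmatrix}A-zI&B\\ C&D\end{bmatrix}\quad\text{has full column rank for every }z\in\mathbb C.\tag{2}$$

This is the generic case when $d>m$ [4]. A *predictor* $Q$ assigns to the data a distribution for $y(N+1)$. The minimax risk of a class $\mathcal C$ is

$$\mathcal R_N(\mathcal C)=\inf_Q\sup_{P\in\mathcal C}\mathbb E\,\mathrm{KL}\big(P(\,\cdot\mid y(1),\dots,y(N))\,\big\|\,Q(\,\cdot\mid y(1),\dots,y(N))\big).$$

This is the excess logarithmic prediction error. It does not depend on the coordinates of $y$, and it is finite only if $Q$ respects the deterministic relation.

Once $H$ is known, a model in $\mathcal P_0$ has at most $mn+m(m+1)/2$ free parameters. Akaike's rule [5] charges $1/(2N)$ for each of them. We show that the minimax cost is larger by a factor of order $n$. For $d>m$ and $n\ge\max(m,2)$, Theorem 8 gives

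$$\Big(m-\frac34\Big)\frac{(n-1)^2}{2N+1}\le\mathcal R_N(\mathcal P_0)\le\mathcal R_N(\mathcal P)\le c\,\frac{mn^2\log N}{N},\qquad N\ge c\,mn^2 .$$

On $\mathcal P_0$ the upper bound improves to $(1+o(1))mn^2/(2N)$ when $m=o(n)$, $mn=o(N)$ and $\log N=o(n)$. For $m=1$, in the same regime, the lower bound is asymptotically exact.

Quadratic terms are known for particular nonstationary models. Wei [6] showed that a unit root adds to the cost of least squares prediction in proportion to the square of its multiplicity. Ploberger and Phillips [7] gave related lower bounds for trending regressors. Our lower bound reproduces this mechanism inside a stationary class.

Upper bounds for least squares are commonly expressed through determinants of sample covariances, following Lai and Wei [8]. The finite sample results known to us, such as [9], [10], [11], involve norms, Gramians or condition numbers of the unknown system. With rank-deficient noise, parameter estimation can require exponentially many samples [12]. Our upper bounds contain no such quantities. The closest results in spirit are those of Han, Jana and Wu [13] and Han, Jiang and Wu [14] on prediction without mixing, for Markov and hidden Markov chains with finitely many states.

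Section 2 proves a growth inequality for sample covariances of stationary Gaussian processes. Section 3 applies it to the two identification steps, without assuming rationality. Section 4 contains the minimax bounds, Section 5 an example, and Section 6 the conclusions.

*Notation.* The symbol $z$ also denotes the forward shift, $^*$ is the conjugate transpose, and $c$ is an absolute constant that may change from line to line.

## 2 Sample covariances of stationary processes

For integers $N\ge r\ge1$ put

$$\Lambda_r(N)=\sum_{i=1}^r\log\frac{N+i}{N+1-i},\qquad\text{so that}\qquad \frac{r^2}{N+\frac12}\le\Lambda_r(N)\le\frac{r^2}{N+1-r}.\tag{3}$$

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_r$ lie on the unit circle. Among monic polynomials of degree $N$ divisible by $\prod_i(z-\zeta_i)$, the least sum of squared moduli of the coefficients is at most $\exp\Lambda_r(N)$. Equality holds when all $\zeta_i$ coincide.*

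The proof is in Appendix A. Estimates of order $r^2/N$ go back to Halász [15]; see [16] for exponential sums. Our constants require the sharp form, which we have not seen elsewhere.

If $S_N=\sum_{t=1}^Nv_tv_t^*$ is nonsingular, then

$$\frac{\det S_{N+1}}{\det S_N}=1+v_{N+1}^*S_N^{-1}v_{N+1}=\min\Big\{1+\sum_{t=1}^N|a_t|^2:\ v_{N+1}+\sum_{t=1}^Na_tv_t=0\Big\}.\tag{4}$$

Write $G_N(\zeta)$ for $\det S_N$ when $v_t=(\zeta_1^t,\dots,\zeta_r^t)^\top$. Lemma 1 gives

$$G_{N+1}(\zeta)\le \exp(\Lambda_r(N))\,G_N(\zeta),\tag{5}$$

both sides being zero if two points coincide. For $v_t=(1,t,\dots,t^{r-1})^\top$, the ratio (4) equals $\exp\Lambda_r(N)$.

The next theorem says that, up to a remainder independent of $N$, no stationary Gaussian regressor has faster determinant growth than this polynomial trend.

**Theorem 2.** *Let $\varphi$ be a zero-mean stationary Gaussian process in $\mathbb R^r$ with a spectral density, and suppose $\varphi(0)$ has nonsingular covariance. Put $S_N=\sum_{t=1}^N\varphi(t)\varphi(t)^\top$. Then $S_r$ is almost surely nonsingular, and for $r\le M\le N$,*

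$$\mathbb E\log\det S_N-\mathbb E\log\det S_M\le\sum_{t=M}^{N-1}\Lambda_r(t)+c\,r\log(2r).\tag{6}$$

**Proof.** Let $\Phi$ be the spectral density, let $\varphi'$ be an independent copy of $\varphi$, and put $\tilde\varphi=(\varphi+\mathrm i\varphi')/\sqrt2$. For $\tau=\{t_1<\dots<t_r\}$ let $f_\tau(\varphi)=\det[\varphi(t_1),\dots,\varphi(t_r)]$. Expanding the determinant and applying Wick's formula for circular complex Gaussian variables gives

$$\mathbb E|f_\tau(\tilde\varphi)|^2=\int\big|\det[\zeta_a^{t_b}]_{a,b}\big|^2\,\det[\Phi_{ab}(\zeta_a)]_{a,b}\;d\zeta ,$$

where $d\zeta$ is normalized Lebesgue measure on the $r$-torus.

The first factor is symmetric in the $\zeta_a$, so the second may be replaced by its average over their permutations. This average is nonnegative. Indeed, it is multilinear in the matrices $\Phi(\zeta_a)$, and it equals $|\det[v_1,\dots,v_r]|^2/r!$ when $\Phi(\zeta_a)=v_av_a^*$. It therefore defines an absolutely continuous positive measure $\nu$, of mass $\det\mathbb E\varphi(0)\varphi(0)^\top>0$. By the Cauchy–Binet formula,

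$$g_N:=\sum_{\tau\subset\{1,\dots,N\}}\mathbb E|f_\tau(\tilde\varphi)|^2=\int G_N\,d\nu .$$

Thus $g_r>0$, and (5) gives $g_{N+1}\le\exp(\Lambda_r(N))\,g_N$.

We now return to the real process. Each $f_\tau(\varphi)$ is a homogeneous polynomial $\sum_\alpha f_\alpha\gamma^\alpha$ of degree $r$ in a standard Gaussian vector $\gamma\in\mathbb R^{r^2}$. Its complex version has second moment $s=\sum_\alpha f_\alpha^2\alpha!$. This is also the squared norm of the top Hermite component of $f_\tau(\varphi)$, so $s\le\mathbb Ef_\tau(\varphi)^2$. Conversely, Cauchy–Schwarz gives $f_\tau(\varphi)^2\le s|\gamma|^{2r}/r!$, and $\mathbb E|\gamma|^{2r}\le(3r^2)^r$. Summing over $\tau$,

$$g_N\le\mathbb E\det S_N\le(9r)^rg_N .\tag{7}$$

In particular $\det S_r$ is a nonzero polynomial in standard Gaussian variables, and hence is almost surely nonzero.

The Carbery–Wright inequality [17] states that a nonzero polynomial $p$ of degree at most $k$ in standard Gaussian variables satisfies $\mathbb P(|p|\le u\,\mathbb E|p|)\le c\,k\,u^{1/k}$ for $u>0$. Integrating this bound with $p=\det S_M$ and $k=2r$ yields

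$$\mathbb E\log\det S_M\ge\log\mathbb E\det S_M-c\,r\log(2r).$$

Combine this with $\mathbb E\log\det S_N\le\log\mathbb E\det S_N$, with (7), and with the bound on $g_N/g_M$. $\square$

## 3 Identification of low rank processes

### 3.1 Estimation of the deterministic relation

Fix a lag $\ell$. Let $\mathcal B_\ell$ be the range of the covariance of the window $(y(t-\ell),\dots,y(t))$.

**Proposition 3.** *If $N\ge\ell+\dim\mathcal B_\ell$, the observed windows almost surely span $\mathcal B_\ell$.*

**Proof.** Apply the first assertion of Theorem 2 to the coordinates of the window in a basis of $\mathcal B_\ell$. $\square$

This is a stochastic counterpart of the fundamental lemma of [18]. From now on, anything computed from $\mathcal B_\ell$ may be treated as known and nonrandom.

Let $\Sigma_\ell$ be the conditional covariance of $y(t)$ given its previous $\ell$ values, and let $\mu$ be its rank. The prediction error is independent of those values, so

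$$\operatorname{range}\Sigma_\ell=\{v:(0,\dots,0,v)\in\mathcal B_\ell\}.$$

Select, by a fixed rule, $\mu$ components $y_1$ that are coordinates on this space. The remaining components $y_2(t)$ are then a known linear function of $y_1(t)$ and $y(t-\ell),\dots,y(t-1)$. A density for $y_1(N+1)$ therefore defines a predictor.

**Proposition 4.** *Let $y\in\mathcal P$, $\ell=n$ and $N\ge(m+2)n+m$. Then $\mu=m$, the block $D_1$ corresponding to $y_1$ is nonsingular, and the data almost surely determine $H=W_2W_1^{-1}$. If $y\in\mathcal P_0$, they also determine a linear map taking $y(t-n),\dots,y(t-1)$ to $x(t)$, in some basis.*

**Proof.** A window is a linear function of $x(t-n)$ and $n+1$ innovations. Hence $\dim\mathcal B_n\le n+m(n+1)$ and Proposition 3 applies. For any partition with $D_1$ nonsingular, eliminating $e$ from (1) gives

$$x(t+1)=A_Hx(t)+B_Hy_1(t),\qquad y_2(t)=C_Hx(t)+D_Hy_1(t),\tag{8}$$

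where $B_H=BD_1^{-1}$, $D_H=D_2D_1^{-1}$, $A_H=A-B_HC_1$ and $C_H=C_2-D_HC_1$. This is a reachable realization of $H$.

By the Cayley–Hamilton theorem, $y_2(t)-D_Hy_1(t)$ is a function of the previous $n$ observations. Together with $\Sigma_n\ge DD^\top$, this shows that $\Sigma_n$ and $D$ have the same range. So $\mu=m$, and the selected partition has $D_1$ nonsingular.

The annihilator of $\mathcal B_n$ consists of the polynomial rows of degree at most $n$ that annihilate $W$. These include the rows of $\det(zI-A_H)[-H,\ I]$. They therefore span the left kernel of $W$ over the rational functions, and determine $H$.

Finally, the points where (2) fails are the unobservable eigenvalues of $(C_H,A_H)$. For $y\in\mathcal P_0$, (8) is thus a minimal realization of $H$, unique up to a change of basis. Observability gives $x(t-n)$, and hence $x(t)$, from $y(t-n),\dots,y(t-1)$. $\square$

### 3.2 Estimation of the predictor

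A *strategy of length $T$* is a sequence of densities $q_t$ for $y_1(t)$, for the last $T$ times $t\le N+1$, where $q_t$ depends only on $y(1),\dots,y(t-1)$. Its *loss* is $-\sum_t\log q_t(y_1(t))$. The following two devices are standard; see [13], [14].

**Lemma 5.** *(a) A strategy of length $T$ with expected loss at most $Tb$ yields a density $q$ with $-\mathbb E\log q(y_1(N+1))\le b$.*

*(b) Given countably many strategies and probability weights $\pi_i$, there is a strategy whose loss exceeds that of the $i$th by at most $\log(1/\pi_i)$, for every $i$. The strategies and weights may depend on the first $N+1-T$ observations.*

**Proof.** For (a), apply $q_t$ to the most recent $t-1$ observations and average the $T$ resulting densities. The claim follows from convexity and stationarity. For (b), average the strategies with their posterior weights. The product of the resulting densities is $\sum_i\pi_i\prod_tq_t^{(i)}$. $\square$

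Fix $\varepsilon\in(0,\frac12]$. Put $L=N-\ell$, $T=\lceil\varepsilon L\rceil$ and

$$\beta(\mu,r)=\frac\mu2\left[\frac{r^2}{(1-\varepsilon)L-r}+\frac{c\,r\log L}{\varepsilon L}\right].\tag{9}$$

**Proposition 6.** *Let $u(t)$ and $v(t)-y_1(t)$ be known linear functions of $y(t-\ell),\dots,y(t-1)$. Suppose $\varphi(t)=(u(t),v(t))\in\mathbb R^r$ has nonsingular covariance, and let $\Sigma=\operatorname{Cov}(v(t)\mid u(t))$. If $L\ge4r$, there is a strategy of length $T$, computed by recursive least squares, with expected loss at most*

$$T\Big[\tfrac12\log\det(2\pi\mathrm e\,\Sigma)+\beta(\mu,r)\Big].$$

**Proof.** Renumber the times $\ell+1,\dots,N+1$ as $1,\dots,M+T$. Then $M=L+1-T\ge(1-\varepsilon)L$. Define

$$Z_j=\frac1M\sum_{t=1}^M\varphi(t)\varphi(t)^\top+\sum_{t=M+1}^{M+j}\varphi(t)\varphi(t)^\top .$$

The reduced weight on the initial block follows the idea of O'Hagan's fractional prior [19]. Let $U_j$ be the $u$-block of $Z_j$ and $\Psi_j$ its Schur complement.

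At time $M+j$, let $\hat v$ be the least squares prediction based on $Z_{j-1}$, and let $h=u^\top U_{j-1}^{-1}u$. Use the Student density

$$q(v)=\frac{\Gamma(\frac{j+\mu}2)}{\Gamma(\frac j2)\,\det(\pi(1+h)\Psi_{j-1})^{1/2}}\left(1+\frac{(v-\hat v)^\top\Psi_{j-1}^{-1}(v-\hat v)}{1+h}\right)^{-(j+\mu)/2}.$$

The least squares recursions are $\det U_j=(1+h)\det U_{j-1}$ and $\Psi_j=\Psi_{j-1}+(v-\hat v)(v-\hat v)^\top/(1+h)$. Hence the product of the $T$ densities telescopes to

$$\pi^{-\mu T/2}\prod_{i=1}^\mu\frac{\Gamma(\frac{T+i}2)}{\Gamma(\frac i2)}\;\Big(\frac{\det Z_0}{\det Z_T}\Big)^{\mu/2}(\det\Psi_T)^{-T/2}.$$

By log-convexity, each Gamma ratio is at least $\Gamma(\frac{T+1}2)/\Gamma(\frac12)\ge(T/2\mathrm e)^{T/2}$.

If $\Theta$ is the population regression matrix of $v$ on $u$, then $\Psi_T\le[-\Theta,\ I]Z_T[-\Theta,\ I]^\top$. The right side has mean $(T+1)\Sigma$, so Jensen's inequality gives $\mathbb E\log\det\Psi_T\le\log\det((T+1)\Sigma)$.

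Finally, $Z_0=S_M/M$ and $Z_T\le S_{M+T}$. The expected loss therefore exceeds $\frac T2\log\det(2\pi\mathrm e\,\Sigma)$ by at most

$$\frac\mu2\Big[T\log(1+1/T)+r\log M+\mathbb E\log\det S_{M+T}-\mathbb E\log\det S_M\Big].$$

By Theorem 2 and (3), this is at most $T\beta(\mu,r)$. $\square$

**Theorem 7.** *Let $y\ne0$ be any zero-mean stationary Gaussian process with a spectral density. Let $P_\ell$ be the conditional law of $y(N+1)$ given its previous $\ell$ values, and let $r=\dim\mathcal B_\ell$ and $\mu=\operatorname{rank}\Sigma_\ell$. There is a predictor $Q$, computed from the data, $\ell$ and $\varepsilon$ alone, with the following property. If $N-\ell\ge4r$, then $Q$ is almost surely equivalent to $P_\ell$, and*

$$\mathbb E\log\frac{dP_\ell}{dQ}\big(y(N+1)\big)\le\beta(\mu,r).$$

**Proof.** Recover $\mathcal B_\ell$ by Proposition 3. Take $v=y_1$, and let $u(t)$ be coordinates of $(y(t-\ell),\dots,y(t-1))$ on the range of its covariance, which is a projection of $\mathcal B_\ell$. Apply Proposition 6 and Lemma 5(a). $\square$

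**Remark.** Neither the rank nor the partition has to be supplied, and no minimum phase or mixing condition is imposed. For a nonrational low rank process, $\Sigma_\ell$ may have arbitrarily small positive eigenvalues. They do not enter the bound.

## 4 The minimax risk for rational models

**Theorem 8.** *Let $d>m\ge1$ and $n\ge\max(m,2)$.*

*(i) If $N\ge n$ and $k=\lfloor n/2\rfloor$, then*

$$\mathcal R_N(\mathcal P_0)\ge\frac12\Lambda_k(N)+\frac{m-1}2\Lambda_{2k}(N)\ge\Big(m-\frac34\Big)\frac{(n-1)^2}{2N+1}.\tag{10}$$

*(ii) If $n\to\infty$ with $m=o(n)$, $mn=o(N)$ and $\log N=o(n)$, then, uniformly in $d$,*

$$\mathcal R_N(\mathcal P_0)\le(1+o(1))\frac{mn^2}{2N}.$$

*(iii) If $m=1$, then in the same regime $\mathcal R_N(\mathcal P_0)=(1+o(1))\,n^2/(8N)$.*

*(iv) If $N\ge c\,mn^2$, then $\mathcal R_N(\mathcal P)\le c\,mn^2(\log N)/N$.*

The four parts are proved in the following subsections.

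### 4.1 The lower bound

Fix distinct $\omega_1,\dots,\omega_k\in(0,\pi)$ and write

$$p^0(z)=\prod_{j=1}^k(1-2\cos\omega_j\,z^{-1}+z^{-2})=\sum_{i=0}^{2k}p_i^0z^{-i}.$$

For small $\delta>0$ and $\theta_1\in\mathbb R^k$, set $p_0=p_{2k}=1$ and $p_i=p_{2k-i}=p_i^0+\sqrt\delta\,\theta_{1,i}$ for $1\le i\le k$. Define $a_{\theta_1}(z)=\sum_i(1-\delta)^ip_iz^{-i}$. Simple roots on the unit circle stay there under small palindromic perturbations. Thus, when $\sqrt\delta\,\theta_1$ is small, all roots of $a_{\theta_1}$ have modulus $1-\delta$.

With further parameters $\theta_2,\dots,\theta_m\in\mathbb R^{2k}$, consider the stationary process

$$a_{\theta_1}(z)\xi(t)=e_1(t),\qquad x(t)=(\xi(t-1),\dots,\xi(t-2k))^\top,$$

$$\xi_i(t)=\sqrt\delta\,\theta_i^\top x(t)+e_i(t),\qquad 2\le i\le m.$$

Put $y_1=(\xi,\xi_2,\dots,\xi_m)$ and $y_2(t)=(\xi(t-2k),0,\dots,0)$. This process belongs to $\mathcal P_0$, because (8) is a reachable and observable delay line.

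Give $\theta=(\theta_1,\dots,\theta_m)$ the prior $\mathcal N(0,\tau^2I)$ conditioned on $|\theta|\le\delta^{-1/4}$. The minimax risk is at least the Bayes risk, which is the conditional mutual information

$$I_\delta=I\big(\theta;\,y_1(N+1)\mid y(1),\dots,y(N)\big).$$

*The limit $\delta\to0$.* Let $w=a_0(z)\xi$, where $a_0$ corresponds to $\theta_1=0$. The data are equivalent to $\sqrt\delta\,x(1)$ together with $w(t)$ and $\xi_2(t),\dots,\xi_m(t)$ for $1\le t\le N$.

For fixed $\theta$, the measure $\delta|a_{\theta_1}(\mathrm e^{\mathrm i\omega})|^{-2}d\omega$ converges to positive masses at the points $\pm\omega_j$, which do not depend on $\theta$. This follows from the concentration of the Poisson kernel. The density of $\sqrt\delta\,x(1)$ therefore converges to the nondegenerate Gaussian density of $(s(0),\dots,s(1-2k))$, where

$$s(t)=\sum_{j=1}^kR_j\cos(\omega_jt+\phi_j).$$

Here $R_j>0$ almost surely, and the phases are independent and uniform.

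For fixed values of the transformed data, the recursion $a_0\xi=w$ shows that $\sqrt\delta\,\xi(t)$ converges to the solution $s(t)$ of $p^0s=0$ with those initial values. Thus the joint density of $\theta$ and the transformed data up to time $N+1$ converges pointwise to that of the regressions

$$w(t)=-\theta_1^\top X(t)+e_1(t),\qquad \xi_i(t)=\theta_i^\top\tilde X(t)+e_i(t).\tag{11}$$

In (11), $s$, $\theta\sim\mathcal N(0,\tau^2I)$ and $e$ are independent, $\tilde X(t)=(s(t-1),\dots,s(t-2k))^\top$, and

$$X_i(t)=s(t-i)+s(t-2k+i)\quad(i<k),\qquad X_k(t)=s(t-k).$$

By Scheffé's lemma all marginal densities converge in $L^1$, hence almost everywhere along a subsequence. Conditional mutual information is the integral of the nonnegative function $f\log(f/\tilde f)-f+\tilde f$, where $f$ is the joint density and $\tilde f$ its conditionally independent version. By Fatou's lemma, $\mathcal R_N(\mathcal P_0)$ is at least the conditional mutual information in (11).

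Given $s$, these are independent Gaussian linear regressions. Letting $\tau\to\infty$ in their predictive variances gives

$$\mathcal R_N(\mathcal P_0)\ge\tfrac12\mathbb E\log\rho(X)+\tfrac{m-1}2\,\mathbb E\log\rho(\tilde X),\tag{12}$$

where $\rho$ denotes the ratio (4). This ratio depends only on the span of the regressor sequences.

*Merging the frequencies.* Take $\omega_j=j\Delta$ and let $\Delta\to0$. The components of $\tilde X$ span all solutions of $p^0s=0$. On $\{1,\dots,N+1\}$ this space tends to the polynomials of degree less than $2k$.

The matrix $[\cos((k-i)\omega_j)]_{i,j=1}^k$ is nonsingular. Hence the components of $X$ span the $k$ sequences $\cos(j\Delta t+\phi_j')$, where the phases $\phi_j'=\phi_j-k\omega_j$ are again independent and uniform. Hold these phases fixed. The derivatives of orders $0,\dots,k-1$ with respect to $\Delta t$, at zero, form the matrix

$$\big[\,j^{\,l}\cos(\phi_j'+l\pi/2)\,\big]_{0\le l<k,\ 1\le j\le k}.$$

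Its determinant is a trigonometric polynomial in the phases. The coefficient of $\exp(\mathrm i\sum_j\phi'_j)$ is a nonzero multiple of a Vandermonde determinant, so the matrix is almost surely nonsingular. Taylor expansion then shows that the span tends to the polynomials of degree less than $k$.

Fatou's lemma in (12) and the equality case of Lemma 1 give the first inequality in (10). The second follows from (3). $\square$

### 4.2 Zero-free models

Take $\ell=n$. By Proposition 4 the state $x(t)$ is a known function of the previous $n$ observations. Apply Proposition 6 with $u=x$ and $v=y_1$. The covariance of $(x,y_1)$ is nonsingular by reachability, $r\le n+m$, and $\Sigma=D_1D_1^\top$.

The true conditional law given the data is the conditional law given $x(N+1)$. Lemma 5(a) therefore yields

$$\mathcal R_N(\mathcal P_0)\le\beta(m,n+m).$$

Choosing $\varepsilon=\sqrt{(\log N)/n}$ in (9) proves (ii). $\square$

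### 4.3 Zero-free models of rank one

For $m=1$, stability lets us halve the number of regressors. Let $n'=\dim x$, which is known by Proposition 4. Put (8) in controller form. Then $x(t)=(\xi(t-1),\dots,\xi(t-n'))^\top$, where $\xi(t)-y_1(t)$ is a known function of $x(t)$, and

$$a(z)\xi(t)=D_1e(t),\qquad a(z)=\prod_{i=1}^{n'}(1-\lambda_iz^{-1}),\qquad|\lambda_i|<1 .$$

Let $\eta=N^{-2}$. Move each root with $|\lambda_i|\ge1-\eta$ radially to the unit circle. Round each remaining root to a nearest point of $\eta^2(\mathbb Z+\mathrm i\mathbb Z)$, preserving conjugate pairs. Each change multiplies the modulus of the corresponding factor on the unit circle by at most $1+\eta$. The resulting real polynomial $\tilde a$ thus satisfies

$$\mathbb E\big(\tilde a(z)\xi(t)\big)^2\le(1+\eta)^{2n}D_1^2.\tag{13}$$

Write $\tilde a=gp$, where $g$ contains the rounded roots and those at $\pm1$. Then $p$ is palindromic, with constant term one and degree $2k\le n'$. The pair $(g,k)$ takes at most $N^{cn}$ values.

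For each possible pair put $\tilde\xi=g(z)\xi$ and

$$v(t)=\tilde\xi(t)+\tilde\xi(t-2k),\qquad u_i(t)=\tilde\xi(t-i)+\tilde\xi(t-2k+i),\quad1\le i\le k,$$

with $v=\tilde\xi$ if $k=0$. These variables have nonsingular covariance, since the spectral density of $\tilde\xi$ is positive almost everywhere. Proposition 6 applies with $r=k+1\le n/2+1$. For the pair obtained from the true $a$, the variance $\Sigma$ is at most the right side of (13).

Mix these strategies with equal weights and apply both parts of Lemma 5. This gives

$$\mathcal R_N(\mathcal P_0)\le\beta(1,n/2+1)+\frac{c\,n\log N}{\varepsilon L}+\frac n{N^2}.$$

With $\varepsilon=\sqrt{(\log N)/n}$ the right side is $(1+o(1))n^2/(8N)$. Together with (10), this proves (iii). $\square$

### 4.4 Models with zeros

The state is now no longer determined by $H$. We use the first half of the data to build finite families of whitening filters, and mix them on the second half. Select $y_1$ by Proposition 4, and put $M=\lceil N/2\rceil$, $T=N+1-M$ and $k=2n$.

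A *candidate* is a filter

$$s(t+1)=Fs(t)+Gy(t),\qquad \hat e(t)=Es(t)+Ky_1(t),$$

with arbitrary $s(1)\in\mathbb R^n$, with $K$ nonsingular, and with the eigenvalues of $F$ in the closed unit disc. It defines the strategy $q_t=|\det K|\,\gamma(\hat e(t))$, where $\gamma$ is the standard Gaussian density on $\mathbb R^m$.

The true innovation is the output of a candidate. Indeed, the unobservable eigenvalues of (8) are the zeros of $W$, so (8) has an observer with eigenvalues in the closed disc. Start it at $x(1)$ and use $e=D_1^{-1}(y_1-C_1x)$.

For every candidate, $\hat e$ and $\hat e-e$ are outputs of systems with $k$ states, input $e$, and eigenvalues in the closed disc. (Add zero states if $\dim x<n$.) The next two steps use only this fact, which is why $d$ does not appear.

*Counting.* For each integer $j\ge1$, choose a maximal family of candidates whose outputs on $[1,M]$ have maximum norm at most $2^j$ and are pairwise more than $2^{-j}$ apart in that norm. The conditions are semialgebraic, so the choice can be made measurably in $y(1),\dots,y(M)$.

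A small perturbation turns these outputs into responses to $e$ of $k$-state systems with a companion state matrix, and preserves their separation. Such responses are polynomials of degree at most $M+1$ in

$$2k+2km+m^2\le9mn$$

parameters, including the initial state. Warren's bound [20] says that $b$ polynomials of degree at most $q$ in $a\le b$ variables have at most $(8\mathrm e\,qb/a)^a$ sign patterns. Apply it to the polynomials $\hat e_i(t)-l2^{-j}$, with $t\le M$ and integers $|l|\le2^{2j+1}$. Separated outputs have different sign patterns, so the $j$th family has at most $(N2^j)^{cmn}$ members.

*Extrapolation.* Let $\mathcal E$ be the matrix with rows $(e(t)^\top,\dots,e(t-k)^\top)$, where $t$ runs through the first $m(k+1)+2$ positive multiples of $k+1$. These times are at most $M$, because $N\ge c\,mn^2$. The entries are independent standard Gaussian variables, so $\mathbb E\operatorname{tr}(\mathcal E^\top\mathcal E)^{-1}=m(k+1)$. With $\mathcal E^\dagger$ the pseudoinverse, it follows that

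$$\Omega=2+\|\mathcal E^\dagger\|+\max_{1\le t\le N+1}|e(t)|\qquad\text{satisfies}\qquad\mathbb E\log\Omega\le c\log N .$$

Let $w$ be a component of $\hat e-e$, and suppose $|w|\le\delta$ on $[1,M]$. By the Cayley–Hamilton theorem,

$$\chi(z)w(t)=\sum_{i=0}^kb_i^\top e(t-i)\quad(t>k),\qquad\chi(z)=\prod_{i=1}^k(1-\lambda_iz^{-1}),\quad|\lambda_i|\le1,$$

where $b_0^\top$ is a row of $KD_1-I$. The coefficients of $\chi$ have absolute sum at most $2^k$. Evaluating at the times that define $\mathcal E$ gives $|b|\le2^k\sqrt N\,\Omega\delta$.

Extend $w$ by zero to $t\le0$. Then $|\chi w|\le2^kN\Omega^2\delta$ on $[1,N+1]$. The first $N+1$ coefficients of $1/\chi$ have absolute sum at most $\binom{N+k}k\le(N+1)^k$. Hence

$$\max\Big(|b_0|,\ \max_{t\le N+1}|w(t)|\Big)\le(2N+2)^{k+1}\Omega^2\delta.\tag{14}$$

This holds for all candidates simultaneously.

*Mixing.* Divide the weight $2^{-j}$ equally among the members of the $j$th family. Let $J$ be the least integer with

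$$(2N+2)^{k+1}\Omega^2\,2^{-J}\le(4m^2N\Omega)^{-1}.$$

Then $2^J\ge\Omega$ and $\mathbb EJ\le c\,n\log N$. By maximality, some member of the $J$th family is within $2^{-J}$ of $e$ on $[1,M]$. By (14), all entries of its $KD_1-I$ and of its $\hat e(t)-e(t)$, $t\le N+1$, are at most $(4m^2N\Omega)^{-1}$ in modulus.

The true density of $y_1(t)$ given the infinite past is $|\det D_1|^{-1}\gamma(e(t))$. At each time, the excess loss of this member is

$$-\log|\det KD_1|+\tfrac12\big(|\hat e(t)|^2-|e(t)|^2\big)\le1/N .$$

By Lemma 5(b), the expected excess loss of the mixture is at most

$$1+c\,mn(\mathbb EJ+\log N)\le c\,mn^2\log N.$$

Now apply Lemma 5(a), with $T\ge N/2$. The conditional entropy given $N$ observations is at least that given the infinite past, so (iv) follows. $\square$

## 5 An example

Take $d=2$, $m=1$, $n=100$ and $N=500$. By Proposition 4, the first 301 samples already determine $H$ exactly. Akaike's rule suggests that estimating the remaining 100 dynamic parameters multiplies the prediction error variance by about $1+n/N=1.2$.

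In the family of Section 4.1, the innovation variance of $y_1$ is one. Under the prior, the conditional entropy of $y_1(N+1)$ is $\frac12\log(2\pi\mathrm e)+I_\delta$. Since the Gaussian law maximizes entropy for a given variance, every point predictor has average squared error at least $\exp(2I_\delta)$. Its worst-case error over these families is therefore at least

$$\exp\Lambda_{50}(500)\ge\exp(2500/500.5)>140 .$$

The difficult processes have a cluster of very lightly damped poles, while $H$ is a pure delay. The whole difficulty lies in the stochastic step.

## 6 Conclusions

For exactly observed Gaussian processes of rank $m$ and order $n\ge\max(m,2)$, the two identification steps of [1] have different costs. The deterministic step needs $O(mn)$ samples. A fixed small prediction risk needs of order $mn^2$ samples, up to a logarithm, and no degeneracy of the model makes it need more.

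The predictors of Theorem 7 and Theorem 8(ii) use only linear algebra. Those of Theorem 8(iii) and (iv) mix large families, and we make no claim about their computational cost. The exact constant for $m\ge2$ and the need for the logarithm in (iv) remain open.

## Appendix A. Proof of Lemma 1

On the unit circle $z=\mathrm e^{\mathrm i\theta}$, put

$$w=\prod_{i=1}^r|z-\zeta_i|^2,\qquad\langle f,g\rangle=\int f\bar g\,w\,\frac{d\theta}{2\pi}.$$

Let $\sigma_k(\zeta)$ be the least squared norm of a monic polynomial of degree $k$. The minimum in the lemma is $\sigma_{N-r}(\zeta)$. As a ratio of positive Toeplitz determinants, $\sigma_k$ is smooth in $\zeta$. By Szegő's theorem [21], it decreases to $\exp\int\log w\,\frac{d\theta}{2\pi}=1$. By Dini's theorem, $s_k:=\max_\zeta\sigma_k(\zeta)$ also tends to one.

Let $\psi$ be the orthonormal polynomial of degree $k$, and let $\psi^\#=z^k\bar\psi$ be its reversal. Both $z\psi$ and $\psi^\#$ are orthogonal to $\mathcal V=\operatorname{span}\{z,\dots,z^k\}$. Levinson's recursion reads

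$$\sigma_{k+1}=(1-|\alpha|^2)\sigma_k,\qquad\alpha=\langle z\psi,\psi^\#\rangle .\tag{A.1}$$

We bound $\alpha$ at a critical point of $\sigma_k$. Put

$$J_i=\frac{z+\zeta_i}{z-\zeta_i}=1+\frac{2\zeta_i}{z-\zeta_i},\qquad\kappa_i=\Big\langle\frac1{z-\zeta_i},\psi\Big\rangle .$$

The integrals converge because $w$ contains the factor $|z-\zeta_i|^2$.

The derivative of $w$ with respect to $\arg\zeta_i$ is $-\mathrm iJ_iw$. When differentiating $\sigma_k$ we may hold the minimizing polynomial fixed. At a critical point, therefore,

$$0=\langle J_i\psi,\psi\rangle=1+2\zeta_i\psi(\zeta_i)\kappa_i .\tag{A.2}$$

The second equality holds because $(\psi(z)-\psi(\zeta_i))/(z-\zeta_i)$ has degree less than $k$. Since $z$ times this quotient lies in $\mathcal V$, we also have

$$\langle J_iz\psi,\psi^\#\rangle=\alpha+u_i,\qquad u_i=2\zeta_i\psi(\zeta_i)\Big\langle\frac z{z-\zeta_i},\psi^\#\Big\rangle .$$

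The complex conjugate of the last inner product is

$$-\zeta_i\Big\langle\frac{z^k}{z-\zeta_i},\psi\Big\rangle=-\zeta_i^{k+1}\kappa_i .$$

Thus (A.2) gives $|u_i|=1$.

Let $\partial=-\mathrm i\,d/d\theta$, so that $\partial w=w\sum_iJ_i$. Integration by parts yields

$$\langle\partial(z\psi),\psi^\#\rangle-\langle z\psi,\partial\psi^\#\rangle+\sum_i\langle J_iz\psi,\psi^\#\rangle=0 .$$

Both $\partial(z\psi)-(k+1)z\psi$ and $\partial\psi^\#$ lie in $\mathcal V$. Hence

$$(k+1+r)\alpha=-\sum_iu_i,\qquad\text{and so}\qquad|\alpha|\le\frac r{k+1+r}.\tag{A.3}$$

Apply (A.1) and (A.3) at a maximizer of $\sigma_k$. This gives $s_k\le s_{k+1}\big(1-r^2/(k+1+r)^2\big)^{-1}$. Iterating and using $s_k\to1$,

$$s_{N-r}\le\prod_{j=N+1}^\infty\frac{j^2}{(j-r)(j+r)}=\prod_{i=1}^r\frac{N+i}{N+1-i}=\exp\Lambda_r(N).$$

If all $\zeta_i$ coincide, invariance under rotations and permutations makes $\zeta$ a critical point of every $\sigma_k$. The $u_i$ are then equal, so (A.3) is an equality for every $k$. By (A.1), the bound is attained. $\square$
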